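# Beyond the Edge: The Spectral Tail of the SYK Model with Growing Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged spectral density of a chaotic quantum system leaks beyond its edge. We determine this tail for the Gaussian Sachdev-Ye-Kitaev (SYK) model of $N$ Majorana fermions, for every even interaction order $q\to\infty$ with $q\le N/2-N^{4/5}$. If $\Gamma$ is the edge and $x>1$ is fixed, then $\ln\langle\rho(x\Gamma)\rangle=-(1+o(1))\,S\,(x+\sqrt{x^2-1})^2$. The scale $S$ is expressed through the commutation index of the interaction. Up to powers of $N$, it is the square root of the number of couplings. The shape of the tail is independent of $q^2/N$, and its exponent does not vanish as $x\downarrow1$. It thus differs from both the Gaussian tail of collective fluctuations and the tail of invariant random matrices, even when a Hilbert space of dimension $D$ carries $D^{2-o(1)}$ couplings. The states in the tail have a finite order parameter, which we compute.

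## I. Introduction

*Spectral tails* record the cheapest way in which a random Hamiltonian can produce a level where typical realizations have none. They can distinguish ensembles that share the same mean field density. Altland, Kim, Micklitz, Rezaei, Sonner and Verbaarschot [1] list the tail among the signatures of two classes of chaotic edges, defined by comparing the number $K$ of random parameters with the Hilbert space dimension $D$.

*Dense systems:* These behave like invariant random matrices. A level at a small relative distance $\epsilon$ outside the edge has probability about $\exp(-cD\epsilon^{3/2})$ [2].

*Sparse systems:* Here the spectrum breathes as a whole. Treating the edge as a Gaussian variable, as in Ref. [1], gives about $\exp(-K\epsilon^2)$.

In Ref. [1] the SYK model is expected to pass from the second class to the first as $\lambda=q^2/N$ increases. How does its tail change along the way, and when does it become that of a random matrix?

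We show that at finite relative distance from the edge there is no such crossover. From slowly growing $q$, through the double scaled limit, and up to $q=N/2-N^{4/5}$, one law holds:
$$
\ln\langle\rho(x\Gamma)\rangle=-(1+o(1))\,S\,\big(x+\sqrt{x^2-1}\big)^2,\qquad x>1\text{ fixed}. \tag{1}
$$
Here $S$ equals $\sqrt K$ up to powers of $N$, far below both $K$ and $D$. The cheapest fluctuation aligns the couplings with the correlations of a special state. This pulls a level out of the band only above a threshold strength, and $S$ is the price of reaching the threshold.

The position of the edge was predicted in Ref. [3] and proved by Basu, Kothari and Midha [4] for $1\ll q\ll\sqrt N$, and by He [5] in general. Large deviations for $q=2$ were studied in Ref. [6]. In the interacting model, Gaussian concentration with the commutation index [7] gives the one-sided exponent $4S(x-1)^2$, which vanishes at the edge. The closest analogue of Eq. (1) that we know is Augeri's discontinuous rate function for Wigner matrices without Gaussian tails [8]. There a few large entries create the outlier, whereas our couplings are Gaussian.

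Our proof uses the creation operator method of Refs. [4,5]. It establishes operator norm versions of the deformed oscillator relations known from chord diagrams [9], and leads to the outlier formula of spiked random matrices [10]. The main difficulty is to control all perturbations at once, including those adapted to the realization.

Section II states the results, and Section III reduces them to a statement about perturbed Hamiltonians. That statement is proved in Sections IV and V for small and large $\lambda$. Section VI discusses the consequences. Three technical derivations are given in Appendices.

## II. Model and results

Let $\chi_1,\dots,\chi_N$ be Majorana operators, $\{\chi_i,\chi_j\}=2\delta_{ij}$, in dimension $D=2^{N/2}$. For a set $\mu$ of indices, let $X_\mu=i^{|\mu|(|\mu|-1)/2}\prod_{i\in\mu}\chi_i$, a Hermitian unitary. The letters $\sigma,\tau$ denote the $K=\binom Nq$ sets of size $q$. With $X(h)=\sum_\sigma h_\sigma X_\sigma$ and a standard Gaussian vector $g\in\mathbb R^K$, the Hamiltonian is
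$$H=K^{-1/2}X(g).$$
We write $\langle\rho\rangle$ for its mean level density and $E_{\max}$ for the top eigenvalue of a matrix. Since $H$ and $-H$ have the same law, it suffices to treat the upper edge. Throughout,
$$
N,q\text{ are even},\qquad q\to\infty,\qquad q\le N/2-N^{4/5}. \tag{2}
$$
We put $p=q/N$ and $\lambda=q^2/N$. The letters $c,C$ denote positive constants.

The commutation signs form the matrix $\mathsf s_{\sigma\tau}=K^{-1}(-1)^{|\sigma\cap\tau|}$, whose row sum we call $\eta$. The edge is at $\Gamma=2/\sqrt{1-\eta}$, in the sense that $E_{\max}(H)/\Gamma\to1$ [5]. Define
$$
\kappa=\max_{\|\psi\|=1}\sum_\sigma\langle\psi,X_\sigma\psi\rangle^2=\max_{|h|=1}\|X(h)\|^2,\qquad S=\frac{K}{2(1-\eta)\kappa}.
$$
The ratio $\kappa/K$ is the commutation index [7,11]. We show below that
$$
\binom{N/2}{q/2}\le\kappa\le C\sqrt q\binom{N/2}{q/2}. \tag{3}
$$
Finally, the order parameter of a normalized state is
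$$u(\psi)=\Big(\kappa^{-1}\sum_\sigma\langle\psi,X_\sigma\psi\rangle^2\Big)^{1/2}\in[0,1].$$

**Theorem 1.** *Assume (2) and fix $x>1$. Then Eq. (1) holds. It also holds with $\langle\rho(x\Gamma)\rangle$ replaced by $\mathbb P(E_{\max}(H)\ge x\Gamma)$.*

**Theorem 2.** *Assume (2) and fix $\epsilon>0$ and $x>1$.*

*(i) With probability tending to one, every normalized state satisfies*
$$\langle\psi,H\psi\rangle/\Gamma\le\sqrt{1-u(\psi)}+\epsilon.$$

*(ii) Conditioned on $E_{\max}(H)\ge x\Gamma$, with probability tending to one, every normalized state of energy at least $x\Gamma$ has $u(\psi)$ within $\epsilon$ of $1-(x-\sqrt{x^2-1})^2$.*

Thus $u\to0$ for typical extremal states, while states in the tail are ordered. Two tools are used throughout.

### A. Two copies

Let $\chi_*$ be the parity operator. The operators $\chi_i\otimes1$ and $\chi_*\otimes\chi_i$ are $2N$ Majoranas. Their products $Z_i=\chi_i\chi_*\otimes\chi_i$ are commuting anti-Hermitian unitaries, and
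$$Z_\mu:=\prod_{i\in\mu}Z_i=X_\mu\chi_*^{|\mu|}\otimes X_\mu.$$
The rotation generated by Bravyi's operator $\sum_iZ_i$ [12] is the unitary
$$
U=\prod_iU_i=\sum_\mu w_\mu Z_\mu,\qquad U_i=\sqrt{1-p}+\sqrt p\,Z_i,\qquad w_\mu=p^{|\mu|/2}(1-p)^{(N-|\mu|)/2}.
$$
Hence $W=\frac12(U+U^\dagger)=\sum_{|\mu|\text{ even}}w_\mu X_\mu\otimes X_\mu$ is a contraction, and
$$
\sum_{|\mu|\text{ even}}w_\mu|\langle\xi,X_\mu\psi\rangle|^2=\langle\xi\otimes\psi,W\psi\otimes\xi\rangle\le\|\xi\|^2\|\psi\|^2. \tag{4}
$$
The odd sum obeys the same bound, by using $\frac12(U-U^\dagger)(\chi_*\otimes1)$.

We may replace $p$ by $m/N\le1/2$. Cauchy-Schwarz then shows that an even or odd operator $B=\sum B_\mu X_\mu$ of degree at most $m$ satisfies
$$
\|B\|^2\le(eN/m)^{m/2}\sum_\mu|B_\mu|^2. \tag{5}
$$

Write $w=w_\sigma$. Equation (4) gives $\kappa\le1/w$. A joint eigenstate of the operators $i\chi_{2a-1}\chi_{2a}$ gives $\kappa\ge\binom{N/2}{q/2}$. Both $\binom{N/2}{q/2}w$ and $Kw^2$ are binomial probabilities at the mean, so they lie in $[c/\sqrt q,1]$. This proves Eq. (3) and
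$$
(\kappa w)^{-1}\le C\sqrt q,\qquad (Kw^2)^{-1}\le C\sqrt q. \tag{6}
$$
In particular, $S$ exceeds every power of $N$.

### B. Couplings as bosons

Let $\mathcal F_k$ be the space of vector-valued polynomials in $g$ of degree at most $k$, with the Gaussian $L^2$ norm. With $a_\sigma=\partial/\partial g_\sigma$,
$$H=b+b^\dagger,\qquad b=K^{-1/2}\sum_\sigma X_\sigma a_\sigma,$$
and $\sum_\sigma a_\sigma^\dagger a_\sigma\le k$ on $\mathcal F_k$.

Let $T(g)$ be a $D'\times D'$ matrix polynomial of degree $\ell$ whose compression to $\mathcal F_{t\ell}$ has norm at most $r$. Then $\mathbb E\operatorname{Tr}(T^\dagger T)^t=\sum_e\|\cdots T^\dagger Te\|^2$, with $t$ alternating factors acting on constant basis vectors $e$. Therefore
$$
\mathbb E\|T(g)\|\le D'^{\,1/2t}\,r. \tag{7}
$$

## III. The tail as a perturbed spectrum

Let $\mathcal A=\{X(h):|h|^2\le1/\kappa\}$. Its elements have norm at most one, and $u(\psi)=\max_{A\in\mathcal A}\langle\psi,A\psi\rangle$. Choose $A_0\in\mathcal A$ and a unit vector $\psi_0$ with $A_0\psi_0=\psi_0$. Put
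$$
F(\theta)=\max_{0\le v\le1}\big[v+\theta(1-v^2)\big]=\begin{cases}1,&\theta\le1/2,\\ \theta+1/(4\theta),&\theta>1/2.\end{cases}
$$

**Proposition 3.** *Assume (2) and fix $\theta\ge0$, $\epsilon>0$. With probability tending to one:*

*(a) $E_{\max}(H/\Gamma+\theta A)\le F(\theta)+\epsilon$ for all $A\in\mathcal A$ simultaneously;*

*(b) if $\theta>1/2$, then $E_{\max}(H/\Gamma+\theta A_0)\ge F(\theta)-\epsilon$.*

We first deduce the theorems. We use Gaussian isoperimetry [13]: the $R$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+R)$, where $\Phi$ is the normal distribution function. Shifts of $g$ of length at most $R=\theta\sqrt{8S}$ change $H/\Gamma$ by precisely the operators $\theta A$, $A\in\mathcal A$. The solution of $F(\theta)=x$ is
$$\theta_x=\tfrac12\big(x+\sqrt{x^2-1}\big).$$

*Probability:* Let $\mathcal E=\{E_{\max}(H)\ge x\Gamma\}$. For $\theta<\theta_x$, part (a) provides a set of measure at least $1/2$ whose $R$-neighborhood misses $\mathcal E$. Thus $\mathbb P(\mathcal E)\le e^{-R^2/2}=e^{-4S\theta^2}$.

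For $\theta>\theta_x$, part (b) provides a fixed $h$ with $|h|=R$ and $\mathbb P(g+h\in\mathcal E)\ge1/2$. Thus
$$\mathbb P(\mathcal E)=\mathbb E\big[1_{\mathcal E}(g+h)e^{-g\cdot h-R^2/2}\big]\ge\tfrac14e^{-R^2/2-2R}.$$
Letting $\theta\to\theta_x$ proves the probability statement of Theorem 1.

*Density:* Every level is $|g|$ times a quantity independent of $|g|$. So for $E>0$, the function $E^{1-K}\langle\rho(E)\rangle$ is continuous and decreasing. Integration over $[E-E/K,E]$ gives
$$\langle\rho(E)\rangle\le(eKD/E)\,\mathbb P\big(E_{\max}(H)\ge E-E/K\big).$$
Conversely, $\langle\rho\rangle$ dominates the density of the 1-Lipschitz function $E_{\max}(H)$. By isoperimetry, that density at $x\Gamma$ is at least $\Phi'(\Phi^{-1}(\mathbb P(\mathcal E)))\ge\mathbb P(\mathcal E)/2$. Since $\ln(KD)=o(S)$, Eq. (1) follows.

*States:* We have $\inf_\theta[F(\theta)-\theta u]=\sqrt{1-u}$. Applying (a) at finitely many $\theta$ therefore gives Theorem 2(i).

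Apply isoperimetry to the event in (i). Outside an event of probability $e^{-4S\theta^2}$, all states then satisfy
$$\langle\psi,H\psi\rangle/\Gamma\le\sqrt{1-u}+\theta u+o(1).$$
At $\theta=\theta_x$, the function $\sqrt{1-u}+\theta u$ attains its maximum $x$ only at $u=1-(2\theta_x)^{-2}$. Take $\theta$ slightly above $\theta_x$. States of energy at least $x\Gamma$ then have $u$ near this value, and the exceptional probability is $o(\mathbb P(\mathcal E))$. This proves Theorem 2(ii).

It remains to prove Proposition 3. Passing to subsequences, we may treat $\lambda\le q^{1/10}$ and $\lambda>q^{1/10}$ separately.

## IV. Large-$q$ and double scaled systems

Assume $\lambda\le q^{1/10}$, so that $q\le N^{10/19}$, and let $k=\lceil N\ln q\rceil$. Here $0<\eta\le e^{-2\lambda}$ by Appendix A. The following facts are proved in Appendices B and C.

**Lemma 4.** *There is $\delta\to0$ such that all unit vectors $\psi\in\mathcal F_{k-1}$ and all $A\in\mathcal A$ satisfy*
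$$
\big|\,\|b^\dagger\psi\|^2-1-\eta\|b\psi\|^2\big|\le\delta,\qquad \|(Ab^\dagger-\eta b^\dagger A)\psi\|\le\delta\sqrt{1-\eta}. \tag{8}
$$

**Lemma 5.** *The set $\mathcal A$ has an operator norm net of radius $o(1)$ and cardinality $e^{o(S)}$.*

### A. Upper bound

Fix $A\in\mathcal A$. Let $\Lambda$ be the top eigenvalue of $(1-\eta)b^\dagger b+A$ on $\mathcal F_k$, with unit eigenvector $\psi$, and put $\phi=b\psi$. Since $\|A\|\le1$, we have $(1-\eta)\|\phi\|^2\ge\Lambda-1$.

Pair the eigenvalue equation with $b^\dagger\phi$ and use Eq. (8):
$$
\Lambda\|\phi\|^2=(1-\eta)\|b^\dagger\phi\|^2+\langle Ab^\dagger\phi,\psi\rangle\le\big[(1-\eta)(1+\delta)+\eta\Lambda\big]\|\phi\|^2+\delta\sqrt{1-\eta}\,\|\phi\|.
$$
If $\Lambda>1+\delta$, this gives $(\Lambda-1-\delta)\sqrt{\Lambda-1}\le\delta$. Hence, uniformly in $A$,
$$
(1-\eta)b^\dagger b+A\le1+o(1)\quad\text{on }\mathcal F_k. \tag{9}
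$$

For any unit $\psi\in\mathcal F_k$ set $v=\sqrt{1-\eta}\,\|b\psi\|$. Then $|\langle\psi,H\psi\rangle|/\Gamma\le v$. Equation (9) for $\pm A$ gives $|\langle\psi,A\psi\rangle|\le1-v^2+o(1)$. So the compression of $H/\Gamma+\theta A$ to $\mathcal F_k$ has norm at most $F(\theta)+o(1)$. By Eq. (7), the same bound holds for $\mathbb E\|H/\Gamma+\theta A\|$.

The top eigenvalue of $H/\Gamma+\theta A$ is $(8S)^{-1/2}$-Lipschitz in $g$. It therefore deviates from its mean by $\epsilon$ with probability at most $2e^{-4S\epsilon^2}$. A union bound over the net of Lemma 5 proves (a).

### B. Lower bound

Let $e_m$ be the normalized vector $(b^\dagger)^m\psi_0$, and $\beta_m=\|b^\dagger e_{m-1}\|$. We consider $m\le M=O(1/(1-\eta))$, so that $M<k$ and $Mq=o(N)$. Since $\|be_m\|\ge\beta_m$, Eq. (8) gives $\beta_{m+1}^2\ge1-\delta+\eta\beta_m^2$. Thus
$$
(1-\eta)\beta_m^2\ge(1-\delta)(1-\eta^m). \tag{10}
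$$

Next, $e_m=B(g)\psi_0$, where $B=\sum_{|\mu|\le mq}B_\mu(g)X_\mu$ is a multiple of the Wick-ordered power $H^m$. Sign changes of the Majoranas show that $\mathbb E\bar B_\mu B_\nu=0$ for $\mu\ne\nu$. Permutations show that $\mathbb E|B_\mu|^2$ depends only on $|\mu|$. Hence $\mathbb E B^\dagger A_0B$ equals $A_0$ times a weighted average of the numbers $\eta_N(y,q)$ of Appendix A, with $y\le mq$. Equation (A1) gives
$$
\langle e_m,A_0e_m\rangle\ge e^{-2m\lambda(1+o(1))}\ge\eta^m-o(1). \tag{11}
$$

Take $v=1/(2\theta)<1$. Define $c_m>0$ by $c_m\sqrt{1-\eta^m}=vc_{m-1}$ and $\sum c_m^2=1$. Then $\sum c_m^2\eta^m=1-v^2$. For $m\ge C_v/(1-\eta)$ we have $c_m^2\le vc_{m-1}^2$. So there is $M=O(1/(1-\eta))$ with $\sum_{m\ge M}c_m^2\le\epsilon$.

By Eqs. (10) and (11), the normalized vector $\psi\propto\sum_{m\le M}c_me_m$ satisfies
$$\langle\psi,(H/\Gamma+\theta A_0)\psi\rangle\ge v+\theta(1-v^2)-O(\epsilon)-o(1).$$
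Here $v+\theta(1-v^2)=F(\theta)$. The left side is at most $\mathbb E[f\,|\psi(g)|^2]$, where $f=E_{\max}(H/\Gamma+\theta A_0)$.

By the Gaussian logarithmic Sobolev inequality, the density $|\psi(g)|^2$ has relative entropy at most $2M$. A density of relative entropy $\mathsf h$ changes the mean of a 1-Lipschitz function by at most $\sqrt{2\mathsf h}$ [13]. Hence $\mathbb E[f|\psi|^2]\le\mathbb Ef+\sqrt{M/2S}=\mathbb Ef+o(1)$. Concentration now proves (b).

## V. Semicircular systems

Assume $\lambda>q^{1/10}$, and put $\gamma=1-2p$. The number
$$\varepsilon=\exp(-Np^2\gamma^4/2)$$
is smaller than every power of $N$. Indeed, $Np^2\gamma^4\ge N^{1/20}/16$ if $p\le1/4$, and $Np^2\gamma^4\ge N^{1/5}$ otherwise, by (2).

In place of a net, we encode all perturbations in one operator acting on many copies of the system, in the spirit of symmetric extensions [14].

### A. Replicas

Adjoin $2m$ copies of the Majoranas, with $m=N^6$, and let $k=N^8$. Let $U^{(j)}$ and $W^{(j)}$ be the operators of Section II A between the system and copy $j$. Let $\bar W$ and $\bar W'$ be the averages of $W^{(j)}$ over the first and last $m$ copies. We claim that on $\mathcal F_k$,
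$$
\|bb^\dagger-1\|\le Ck\sqrt q\,\varepsilon,\qquad\|\bar Wb^\dagger\|^2+\|\bar W'b^\dagger\|^2\le CN/m. \tag{12}
$$

For any matrix $B$ independent of $g$,
$$
bBb^\dagger=\frac1K\sum_\sigma X_\sigma BX_\sigma+\frac1K\sum_{\sigma,\tau}a_\tau^\dagger a_\sigma\,X_\sigma BX_\tau. \tag{13}
$$
We have $\bar W^2\le B:=1/m+\bar R$, where $\bar R$ is a positive combination, of total weight at most one, of the unitaries
$$R=(U^{(j)})^{\pm1}(U^{(l)})^{\pm1},\qquad j\ne l.$$
Each $R$ is a product of commuting even factors $R_i$, one per index $i$. Conjugation by $U^{(j)}$ rotates $\chi_i$ towards its $j$th copy by an angle of cosine $\gamma$. So $\chi_i'=R\chi_iR^\dagger$ satisfies $\{\chi_i,\chi'_i\}=2\gamma^2$. In other words, the unitary $\chi_i\chi_i'$ has real part $\gamma^2$.

*Direct term:* Since $B\ge0$, Eq. (6) bounds the first sum in Eq. (13) by $C\sqrt q\sum_\mu w_\mu^2X_\mu BX_\mu$. Moreover,
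$$
\Big\|\sum_\mu w_\mu^2X_\mu RX_\mu\Big\|=\Big\|\prod_i(1-p+p\chi_i\chi_i')R_i\Big\|=\big(1-8p^2(1-p)^2\big)^{N/2}\le\varepsilon.
$$
The direct term is thus at most $C\sqrt q\,(1/m+\varepsilon)$.

*Exchange term:* For $B=R$, the second sum has norm at most $k$ times that of the block matrix $(K^{-1}X_\sigma X'_\tau R)_{\tau\sigma}$, where $X'_\tau=RX_\tau R^\dagger$. Multiply row $\tau$ on the left by $X'_\tau$, and column $\sigma$ on the right by $R^\dagger X_\sigma$. The entries become
$$
K^{-1}X'_\tau X_\sigma X'_\tau X_\sigma=K^{-1}\prod_{i\in\sigma\cap\tau}z_i,\qquad z_i=-(\chi_i'\chi_i)^2.
$$
The $z_i$ are commuting unitaries, so we may replace them by eigenvalues, which satisfy $|1-z_i|=2\gamma^2$. The resulting matrix is a submatrix of
$$
\frac1{Kw^2}\bigotimes_i\begin{pmatrix}1-p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&pz_i\end{pmatrix}.
$$
Each factor has Frobenius norm one and determinant of modulus $2p(1-p)\gamma^2$. Its squared operator norm is therefore at most $1-4p^2(1-p)^2\gamma^4$. The block matrix thus has norm at most $C\sqrt q\,\varepsilon$.

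The same calculation applies to $R=1$, where $z_i=-1$. This proves Eq. (12). It also gives $|\eta|\le\|\mathsf s\|\to0$, so $\Gamma\to2$. By Eq. (7) and concentration, $\|H\|\le2+o(1)$ in probability.

### B. Return to a single system

Define Chebyshev polynomials by $P_0=1$, $P_1(y)=y$ and $P_{\ell+1}=yP_\ell-P_{\ell-1}$. By induction and Eq. (12), for fixed $\ell\ge1$,
$$P_\ell(H)=\sum_{a=0}^\ell(b^\dagger)^ab^{\ell-a}$$
on $\mathcal F_{k-\ell}$, up to an error smaller than every power of $N$. Each term begins with $b^\dagger$ or ends with $b$. Equations (12) and (7), with $t=mN$, give
$$
\mathbb E\|T\|\le C_\ell N^{-5/2},\qquad T=\bar WP_\ell(H)\bar W'.
$$

For a matrix $\varrho$ of trace norm at most one, let $A_\varrho=\sum_{|\mu|\text{ even}}w_\mu\operatorname{Tr}(\varrho X_\mu)X_\mu$. This is the partial trace of $W(1\otimes\varrho)$, so $\|A_\varrho\|\le1$. Putting the first $m$ copies in a pure state $\varrho$ and the rest in a pure state $\varrho'$ compresses $T$ to $A_\varrho P_\ell(H)A_{\varrho'}$. By linearity,
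$$\|A_\varrho P_\ell(H)A_{\varrho'}\|\le4\|T\|$$
for all $\varrho,\varrho'$ of trace norm at most one, even if they depend on $g$.

For $A\in\mathcal A$ and $\|\xi\|,\|\psi\|\le1$, Cauchy-Schwarz and Eq. (6) give
$$|\langle\xi,A\psi\rangle|^2\le C\sqrt q\,\langle\xi,A_\varrho\psi\rangle,\qquad\varrho=|\xi\rangle\langle\psi|.$$
Hence $\|B_1AB_2\|^2\le C\sqrt q\sup_\varrho\|B_1A_\varrho B_2\|$ for any contractions $B_1,B_2$. Using this twice on the event $\|H\|\le3$, we obtain
$$
\sup_{A\in\mathcal A}\|AP_\ell(H)A\|^4\le C_\ell\,q^{3/2}\|T\|\to0\quad\text{in probability}.
$$

For $0<v<1$ and $z=v+1/v$, the series $(z-y)^{-1}=\sum_\ell v^{\ell+1}P_\ell(y)$ converges uniformly near $[-2,2]$. Therefore
$$
\sup_{A\in\mathcal A}\big\|A[(z-H)^{-1}-v]A\big\|\to0\quad\text{in probability}. \tag{14}
$$
The operator $|A|^{1/2}$ is within $\epsilon$ of $f(A)A$ for a function with $|f|\le1/\epsilon$. So Eq. (14) implies $|A|^{1/2}(z-H)^{-1}|A|^{1/2}\le v+o(1)$, uniformly in $A$. Whenever $2\theta v<1$, this gives $H+\theta\Gamma|A|\le z$. Letting $v\uparrow\min(1,1/2\theta)$ proves (a).

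For (b), take $v=1/(2\theta)$ and $\zeta=(z-H)^{-1}\psi_0$, whose norm is bounded below. Equation (14) gives $A_0\zeta=v\psi_0+o(1)$. Hence $(H+\theta\Gamma A_0-z)\zeta\to0$, and there is an eigenvalue near $z=2F(\theta)$. This completes the proof of Proposition 3.

## VI. Discussion

The exponent in Eq. (1) tends to $S$ as $x\downarrow1$. By monotonicity,
$$\mathbb P\big(E_{\max}(H)\ge(1+\epsilon_N)\Gamma\big)\ge e^{-(1+o(1))S}$$
for every sequence $\epsilon_N\to0$. The Gaussian tail of collective fluctuations must therefore fail once $\epsilon\gg(S/K)^{1/2}$. The random matrix tail must fail once $\epsilon\gg(S/D)^{2/3}$. Under (2), both scales are smaller than every power of $N$. Our results do not address the typical fluctuations inside these windows, which are the main subject of Ref. [1].

In matrix models of two-dimensional gravity, the tail is an eigenvalue instanton whose action vanishes at the edge [15]. No rescaling of such an action reproduces Eq. (1). The tail thus separates the double scaled SYK model from these matrix models, however their entropy parameter is chosen.

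We have not treated fixed $q$ or the window $N/2-q<N^{4/5}$. The constant $\kappa$ enters Theorem 1 exactly, but we have evaluated it only up to the factor $C\sqrt q$ in Eq. (3).

## Appendix A: The matrix of commutation signs

Let $\eta_n(y,m)$ be the mean of $(-1)^{|\mu\cap\nu|}$ over subsets of sizes $y$ and $m$ of an $n$-element set. Thus $\eta=\eta_N(q,q)$. These normalized Krawtchouk polynomials obey
$$(n-y)\eta_n(y+1,m)=(n-2m)\eta_n(y,m)-y\,\eta_n(y-1,m).$$
For $d_y=1-\eta_n(y+1,m)/\eta_n(y,m)$, this reads $(n-y)d_y=2m+y\,d_{y-1}/(1-d_{y-1})$. For $y,m\le n/8$, induction gives $2m/n\le d_y\le2m/(n-3y)$. Hence
$$
\Big(1-\frac{2m}{n-3y}\Big)^y\le\eta_n(y,m)\le\Big(1-\frac{2m}n\Big)^y. \tag{A1}
$$

Functions on $m$-subsets, $m\le n/2$, decompose into inequivalent irreducible representations of the permutation group [16]. We call them *harmonics* $j=0,\dots,m$. Harmonic $j$ contains
$$f_j(\mu)=\prod_{a\le j}(1_{2a-1\in\mu}-1_{2a\in\mu}),\qquad\|f_j\|^2=2^j\binom{n-2j}{m-j}.$$
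Summing over each pair of points separately gives, for $|\mu|=m$,
$$\sum_{|\nu|=m'}(-1)^{|\mu\cap\nu|}f_j(\nu)=(-2)^j\binom{n-2j}{m'-j}\eta_{n-2j}(m-j,m'-j)\,f_j(\mu).$$
So the sign matrix, divided by $[\binom nm\binom n{m'}]^{1/2}$, acts on harmonic $j$ as an isometry times
$$
(-2)^j\eta_{n-2j}(m-j,m'-j)\sqrt{\pi_j(m)\pi_j(m')}, \tag{A2}
$$
where $\pi_j(m)=\binom{n-2j}{m-j}/\binom nm\le(m/n)^j$.

In particular, $\mathsf s=\sum_js_j\Pi_j$, with $\Pi_j$ the projection on harmonic $j$. In the regime of Section IV,
$$s_0=\eta,\qquad s_1<0,\qquad|s_j|\le2^j\pi_j(q)\le(2p)^j.$$

## Appendix B: Oscillator relations

We prove Lemma 4. Define $\partial\psi=(X_\sigma a_\sigma\psi)_\sigma$, with adjoint $\partial^\dagger\xi=\sum_\sigma a_\sigma^\dagger X_\sigma\xi_\sigma$. Normal ordering gives
$$
\|\partial^\dagger\xi\|^2=\|\xi\|^2+\sum_{\sigma,\tau}(-1)^{|\sigma\cap\tau|}\langle(\partial\xi_\sigma)_\tau,(\partial\xi_\tau)_\sigma\rangle. \tag{B1}
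$$
For a positive $K\times K$ matrix $\Pi$, let $\mathcal N(\Pi)$ be the maximum of $\langle\partial\psi,\Pi\partial\psi\rangle$ over unit $\psi\in\mathcal F_k$. This quantity is monotone and convex in $\Pi$, and $\mathcal N(1)\le k$. For a projection, it equals $\|\partial^\dagger\Pi\|^2$ on vectors with components in $\mathcal F_{k-1}$.

### 1. Few bosons occupy low harmonics

We claim that
$$
\mathcal N(\Pi_1)+\mathcal N(\Pi_2)\le C(1+\lambda)^2\ln q/\lambda. \tag{B2}
$$

Let $I$ be a set of at least $N/4$ indices, and let $t\ge q/16$. Group the sets $\sigma$ into *fibres* according to $\sigma\setminus I$. Each fibre is a copy of the $m$-subsets of $I$, where $m=|\sigma\cap I|$. Let $\Pi^t_{I,j}$ project on harmonic $j$ in fibres with $m\ge t$, and vanish on the others.

A vector $\xi=\Pi^t_{I,0}\xi$ has the form $\xi_\sigma=|Q|^{-1/2}\xi_Q$ on each fibre $Q$. Split the sum in Eq. (B1) into pairs of fibres and into harmonics. Equations (A1) and (A2), with the inequality $2ab\le a^2+b^2$, bound it by
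$$
\sum_Q\Big[e^{-2t^2/N}\|\Pi^t_{I,0}\partial\xi_Q\|^2+8p\|\Pi^t_{I,1}\partial\xi_Q\|^2+(8p)^2\|\partial\xi_Q\|^2\Big].
$$
With $r=1+1/\lambda$ we have $1-e^{-2t^2/N}\ge c/r$. Therefore
$$
\mathcal N(\Pi^t_{I,0})\le Cr\big[1+p\,\mathcal N(\Pi^t_{I,1})+p^2k\big]. \tag{B3}
$$

Now let $I'$ be a uniformly random subset of $I$ of size $\lceil|I|/2\rceil$. For $j\le2$,
$$
\Pi^t_{I,j}\le C\,\mathbb E\,\Pi^{t/4}_{I',0}. \tag{B4}
$$
Indeed, the expectation is positive, preserves fibres, and commutes with permutations of $I$. So it is a scalar on each harmonic of each fibre, and we may test it on $f_j$. With probability at least $1/16-o(1)$, the set $I'$ avoids the $2j$ points defining $f_j$. In that case $f_j$ is invariant under permutations of $I'$. Moreover, each $\sigma$ with $|\sigma\cap I|\ge t$ has $|\sigma\cap I'|\ge t/4$ with probability $1-o(1)$. The scalar is thus at least $1/16-o(1)$.

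Starting from the full index set and $t=q$, apply Eqs. (B4) and (B3) twice, and finish with $\mathcal N(1)\le k$. For $j=1,2$ this gives
$$\mathcal N(\Pi_j)\le Cr\big[1+p^2k+pr(1+pk)\big].$$
Since $p^2k\le2\lambda\ln q$, Eq. (B2) follows.

For $\xi_\sigma=K^{-1/2}\psi$, Eq. (B1) becomes
$$\|b^\dagger\psi\|^2=1+\eta\|b\psi\|^2+\sum_{j\ge1}s_j\|\Pi_j\partial\psi\|^2.$$
The last sum has modulus at most
$$2p\,\mathcal N(\Pi_1)+4p^2\mathcal N(\Pi_2)+8p^3k\le C(1+\lambda)^2\ln q/q\to0.$$
This is the first relation in Eq. (8).

### 2. Harmonics of the perturbation

Let $A=X(h)\in\mathcal A$ and $\|\psi\|=1$. Put $y_\tau=h_\tau X_\tau\psi$ and $Y_j=K\|\Pi_jy\|^2$. We claim that
$$
|s_j|Y_j\le C\sqrt q\,(16e\lambda/j)^{j/2},\qquad1\le j\le q. \tag{B5}
$$
This is a quadratic form inequality on $\mathbb C^D$, so it suffices to treat constant $\psi$.

For $|\alpha|=j$, define $G_{\alpha\mu}=\prod_{i\in\alpha}(1_{i\in\mu}-p)$. The matrix $(G_{\alpha\tau})$ commutes with permutations, and $\sum_\alpha f_j(\alpha)G_{\alpha\tau}=f_j(\tau)$. Its squared singular value on harmonic $j$ is therefore $K\pi_j(q)$. Hence $|s_j|Y_j\le2^j\|Gy\|^2$.

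By duality, Cauchy-Schwarz and Eq. (6), $\|Gy\|^2$ is at most $C\sqrt q$ times the supremum, over $\sum\|\xi_\alpha\|^2=1$, of
$$
\sum_{|\mu|\text{ even}}w_\mu\Big|\sum_\alpha G_{\alpha\mu}\langle\xi_\alpha,X_\mu\psi\rangle\Big|^2=\sum_{\alpha,\alpha'}\Big\langle\xi_\alpha\otimes\psi,\sum_{|\mu|\text{ even}}w_\mu G_{\alpha\mu}G_{\alpha'\mu}Z_\mu\,\psi\otimes\xi_{\alpha'}\Big\rangle. \tag{B6}
$$
The even sum is the average of the unrestricted sum and its image under $Z_i\to-Z_i$. The same estimate applies to both, so consider the first.

It factorizes over indices. With $\varsigma=\sqrt{p(1-p)}$, an index lying in neither, one, or both of $\alpha,\alpha'$ contributes, respectively,
$$U_i,\qquad \varsigma Z_iU_i,\qquad[(\varsigma Z_i)^2+V_i]U_i.$$
Here $V_i=2\varsigma^2+(1-2p)\varsigma Z_i$ has norm $\varsigma$. The sum thus equals
$$
\sum_{\nu\subset\alpha\cap\alpha'}\varsigma^{2(j-|\nu|)}\,Z_{\alpha\setminus\nu}\Big(U\prod_{i\in\nu}V_i\Big)Z_{\alpha'\setminus\nu}.
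$$

Fix $\nu$ and put $m=j-|\nu|$. By Eq. (5), the Gram matrix of the vectors $X_\mu\phi$ with $|\mu|=m$ has norm at most $(eN/m)^{m/2}$ for every unit $\phi$. This bound is read as $1$ for $m=0$. Consequently,
$$\Big\|\sum_{\alpha\supset\nu}Z_{\alpha\setminus\nu}\,\psi\otimes\xi_\alpha\Big\|^2\le(eN/m)^{m/2}\sum_{\alpha\supset\nu}\|\xi_\alpha\|^2,$$
and likewise for the vector on the left of the inner product. So Eq. (B6) is at most
$$\sum_m\binom jm\varsigma^{j+m}(eN/m)^{m/2}\le p^{j/2}\sum_m\binom jm(eq/m)^{m/2}\le2^j(e\lambda/j)^{j/2}.$$
This proves Eq. (B5).

For $j=1$ we can do better. Commuting $X_\sigma$ and $X_\tau$ gives
$$\sum_js_jY_j=K\langle y,\mathsf sy\rangle=\|A\psi\|^2=Y_0.$$
Since $s_1<0$ and $s_0\le1$, it follows that $|s_1|Y_1\le\sum_{j\ge2}|s_j|Y_j$. Using this for $\lambda\le1$, and Eq. (B5) directly for $\lambda>1$, we get
$$
|s_1|Y_1+|s_2|Y_2\le C\sqrt q\,\lambda. \tag{B7}
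$$

Finally, $Ab^\dagger\psi=\sqrt K\,\partial^\dagger(\mathsf sy)$, and harmonic zero contributes exactly $\eta b^\dagger A\psi$. Hence
$$\|(Ab^\dagger-\eta b^\dagger A)\psi\|\le\sum_{j\ge1}|s_j|\sqrt{\mathcal N(\Pi_j)Y_j}.$$
By Eqs. (B2) and (B7), the squares of the first two terms are at most $C\lambda(1+\lambda)^2\ln q/\sqrt q$. For $j\ge3$, Eq. (B5) and $\mathcal N(\Pi_j)\le k$ give a geometric series. Its square is at most $Ck\sqrt q\,p^3\lambda^{3/2}\le C\lambda^{7/2}\ln q/\sqrt q$.

Division by $1-\eta\ge c\lambda/(1+\lambda)$ leaves $C(1+\lambda)^{7/2}\ln q/\sqrt q$, which tends to zero. This proves Lemma 4.

## Appendix C: Counting perturbations

We prove Lemma 5. The argument combines a contraction estimate, as in fourth moment theorems [17], with a weak regularity decomposition [18].

Put $L=N/q\ge N^{9/19}$. Equations (3) and (5) give $\kappa\ge L^{q/2}$ and $S\ge c(L/e)^{q/2}$. Regard coefficient vectors as exterior forms, and write $X(f)=\sum f_\mu X_\mu$ in any degree. For degree $j\le q$, Eq. (5) gives
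$$
\|X(f)\|\le e^{q/4}L^{j/4}|f|. \tag{C1}
$$
Fix $d=100$, and call $j$ *balanced* if $q/(2d)\le j\le q-q/(2d)$. Let $[h]$ be the supremum of $\langle h,f\wedge f'\rangle$ over unit forms of balanced degrees $j$ and $q-j$. Set $\delta_0=(2ed)^{-dq}$.

*Forms without product structure:* We show that, for large $q$,
$$
|h|\le1,\quad[h]\le\delta_0\quad\Longrightarrow\quad\|X(h)\|\le2^{-q}L^{q/4}. \tag{C2}
$$
Up to a phase, $X(h)=q!^{-1/2}\sum T_{i_1\dots i_q}\chi_{i_1}\cdots\chi_{i_q}$, where $T$ is antisymmetric and $|T|=|h|$. By Wick's rule, $D^{-1}\operatorname{Tr}X(h)^{2d}$ is $q!^{-d}$ times a signed sum of complete contractions of $2d$ copies of $T$. Self-contractions vanish. Every other contraction has modulus at most one, by Cauchy-Schwarz.

Suppose two copies share a balanced number $j$ of lines. The $N^j\times N^{q-j}$ flattening of $T$ has operator norm at most $[h]$. Contracting these two copies first therefore bounds the term by $\delta_0$. There are at most $(2dq)^{dq}$ pairings, so such terms contribute at most one in total.

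In any remaining pairing, each copy shares at least $q/(2d-1)$ lines with some other copy. It must then share at least $q-t$, where $t=\lfloor q/2d\rfloor$. These partners form a perfect matching, so the remaining pairings contribute at most
$$
(2d)^d\Big[\binom qt^2\frac{(q-t)!}{q!}\Big]^d(2dt)^{dt}\le(2d)^d(2e^2dq/t)^{dt}\le(2d)^d(8d)^q.
$$
Now apply Eq. (5) to $X(h)^d$:
$$\|X(h)\|^{2d}\le(eL/d)^{dq/2}(9d)^q.$$
Since $(e/d)^{1/4}(9d)^{1/2d}<1/2$, this is Eq. (C2).

*Decomposition:* Start from $|h|\le1$. While the remainder has overlap above $\delta_0$ with some balanced $f\wedge f'$, subtract its projection on that form. Since $|f\wedge f'|^2\le2^q$, each step lowers the squared norm by at least $2^{-q}\delta_0^2$. We obtain
$$h=h'+\sum_{a\le C^q}c_a\,f_a\wedge f_a',\qquad|c_a|\le\delta_0^{-1},$$
where $h'$ satisfies the hypothesis of Eq. (C2).

*Discretization:* For $|s|\le1$, the map $X_\mu\mapsto s^{|\mu|}X_\mu$ is a contraction on even operators. Indeed, it is the average of independent conjugations by each $\chi_i$ with probability $(1-s)/2$. Up to a phase, $X(f\wedge f')$ is the degree $q$ part of $X(f)X(f')$. Chebyshev's bound on the leading coefficient of a polynomial bounded on $[-1,1]$ thus gives
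$$
\|X(f\wedge f')\|\le2^q\|X(f)\|\,\|X(f')\|. \tag{C3}
$$

The dual Sudakov inequality [19] states that, for any norm, the Euclidean unit ball has an $r$-net of cardinality $\exp[C(\mathbb E\|g\|/r)^2]$. In degree $j$, the matrix Khintchine inequality [20] gives
$$(\mathbb E\|X(g)\|)^2\le2\ln(2D)\binom Nj\le CNe^qL^j.$$
Take $r=C_1^{-q}L^{j/4}$ with $C_1$ a large constant. Replace each $f_a,f_a'$ by a net point, and round each $c_a$ to precision $C_1^{-q}$. By Eqs. (C1) and (C3), this changes $X(h)$ by at most $2^{-q}L^{q/4}$.

After division by $\sqrt\kappa$, we have a net of $\mathcal A$ of radius $O(2^{-q})$, whose points may be taken in $\mathcal A$. The logarithm of its cardinality is at most
$$NC^qL^{q/2-q/(4d)}.$$
This is $o(S)$, because $L\ge N^{9/19}$ and $q\to\infty$. Lemma 5 follows.
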